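# Generic identification of joint intervention effects from known parent sets in linear models with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the total joint effect of $k$ simultaneous interventions in a linear structural equation model, when the parents of the intervention nodes are known and the rest of the graph is not. Existing methods for this setting require an acyclic graph. We show that, for generic parameter values, acyclicity can be dropped once $k$ is large enough. We allow arbitrary feedback, and assume that the error of each intervention node is uncorrelated with all other errors. Suppose that each intervention node has at most $d$ parents, and that each node lies in at most $c$ of the $k$ families formed by an intervention node and its parents. If no intervention node is a parent of another, then the covariance matrix generically identifies the joint effect whenever $k\ge\max(2d+2,\,c+d)$, and this bound is sharp for all $c,d\ge1$. For arbitrary parent sets, $k\ge cd+2d^2+3d+3$ suffices, and for $c\ge d$ no bound below $cd+1$ does. We also give an estimator that is consistent for generic parameters under either sufficient condition.

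## 1. Introduction

Causal effects can be computed from observational data if enough is known about the causal graph. In a linear structural equation model (SEM) on a directed acyclic graph (DAG), the effect of a single intervention can be found from the parents of the intervention node. This is the basis of the IDA method [16]. Nandy, Maathuis and Richardson [18] extended this fact to joint interventions, such as multiple gene knockouts. They introduced the OPIN assumption (only parents of intervention nodes), together with two methods that work under it, based on recursive regressions (RRC) and on modified Cholesky decompositions (MCD). Later work treated identification and efficient estimation for partially oriented graphs [10, 19]. All of this assumes acyclicity, although feedback is common in gene regulation.

In this paper, we ask whether the OPIN assumption still identifies the joint effect when the unknown part of the graph may contain cycles. For a single intervention it does not. We show that, for generic parameters, it does when there are sufficiently many intervention nodes, and we study how many are needed.

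The idea is as follows. Under feedback, the equation of an intervention node cannot be recovered by regression. However, the errors of the $k$ intervention nodes are uncorrelated with each other. This gives $\binom k2$ equations, while there are at most $kd$ unknown edge weights if each intervention node has at most $d$ parents. Once these errors are known, they serve as instruments for the joint effect. Counting equations is not enough, because the equations are quadratic and shared parents create symmetries. We measure sharing by the largest number $c$ of families that contain a common node, where a family consists of an intervention node and its parents.

If no intervention node is a parent of another, the exact threshold is $k=\max(2d+2,c+d)$ (Section 3). Feedback among the intervention nodes can raise it considerably: for arbitrary parent sets and $c\ge d$, the threshold is $cd+O(d^2)$ (Section 4). Both are thresholds for the worst parent sets with given $c$ and $d$, and both concern generic identification from the covariance matrix. Section 5 discusses what genericity excludes, and Section 6 treats estimation.

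In the econometric literature, the use of residuals as instruments goes back at least to [13]. Hausman, Newey and Taylor [12] gave a necessary counting condition for local identification from covariance restrictions. For cyclic graphs without two-cycles, the model dimension was determined in [1]. Sufficient conditions for a unique solution include the rank condition of [20] (see also [3]) and the half-trek criterion [8]. These identify equations one after another. They cannot get started in our setting if every intervention node has a parent whose own equation is unrestricted. Non-recursive restrictions are known to allow several isolated solutions [2]. Other work on cyclic linear models uses experiments [14] or non-Gaussian errors [7, 15], or gives graphical conditions for direct effects [21]. We are not aware of earlier degree conditions that ensure a unique solution under the OPIN assumption with feedback.

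Our proofs bound the dimension of the set of competing solutions, a strategy familiar from factor analysis [4]. The main new ingredients are dimension bounds for low-rank matrices with prescribed zeros. All proofs are in the Supplement.

## 2. Preliminaries

### 2.1. Graph terminology

We consider directed graphs on $V=\{1,\dots,p\}$ that may contain cycles, including cycles of length two. The intervention nodes are $A=\{1,\dots,k\}$ with $k<p$, and $R=V\setminus A$. The response is $X_p$.

For $i\in A$, we denote the parent set by $\mathbf{PA}_i$ and the *family* by $F_i=\{i\}\cup\mathbf{PA}_i$. For integers $c,d\ge1$, the parent sets are *$(c,d)$-sparse* if $|\mathbf{PA}_i|\le d$ for all $i\in A$ and every node lies in at most $c$ of the sets $F_1,\dots,F_k$. They are *separated* if $\mathbf{PA}_i\cap A=\emptyset$ for all $i\in A$. These conditions do not restrict the edges into $R$.

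### 2.2. Linear structural equation models with feedback

**Definition 2.1.** (Linear SEM with feedback) We say that $X=(X_1,\dots,X_p)^T$ follows a linear SEM with feedback if
$$X=B^TX+\epsilon,$$
where $B$ has zero diagonal, $I-B$ and $I-B_{RR}$ are invertible, $\epsilon$ has mean zero and a positive definite covariance matrix, and each $\epsilon_i$ with $i\in A$ is uncorrelated with all other errors.

The errors of the nodes in $R$ may be correlated, so hidden confounders are allowed among these nodes.

**Assumption.** (OPIN [18]) For each $i\in A$ we know a set $\mathbf{PA}_i\subseteq V\setminus\{i\}$ such that $B_{ai}=0$ for $a\notin\mathbf{PA}_i$. Nothing else is known about $B$.

Solving the equations of the nodes in $R$ gives
$$X_R=\Theta X_A+e,\qquad \Theta=(I-B_{RR}^T)^{-1}B_{AR}^T,\qquad e=(I-B_{RR}^T)^{-1}\epsilon_R .$$
A joint intervention on $A$ leaves these equations unchanged, so $\mathrm E[X_R\mid do(x_A)]=\Theta x_A$. The row of $\Theta$ that belongs to $X_p$, written as a column vector $\theta_p$, is the *total joint effect* of $(X_1,\dots,X_k)$ on $X_p$.

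We take as parameters the edge weights and error variances of the intervention nodes, the matrix $\Theta$, and $\Phi=\mathrm{Cov}(e)$. They range over an open subset of a Euclidean space and determine $\Sigma=\mathrm{Cov}(X)$. A Cholesky decomposition of $\Phi$ shows that every parameter value can also be realized with all errors uncorrelated.

**Definition 2.2.** (Identification) An effect is *identified* at a parameter value if it is the same for all parameter values that satisfy the OPIN assumption and give the same $\Sigma$. A property holds *generically* if it holds outside a semialgebraic set of lower dimension, and hence for almost all parameter values.

Our positive results therefore hold for all error distributions. Our negative results apply to all methods based on $\Sigma$, and to all methods if the errors are Gaussian.

**Example 1.** Let $k=1$ and
$$X_1=\beta X_2+\epsilon_1,\qquad X_2=\tau X_1+\epsilon_2,\qquad X_3=X_2+\epsilon_3,$$
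with independent errors. The total effect of $X_1$ on $X_3$ is $\tau$. Regressing $X_3$ on $X_1$ and its parent $X_2$ gives $X_1$ the coefficient $0$. Thus RRC and MCD are not valid under feedback.

### 2.3. Causal effects via uncorrelated residuals

**Definition 2.3.** (Frame) A *frame* for $\Sigma$ is a $k\times p$ matrix $v$ whose $i$th row $v_i$ is supported on $F_i$ and which satisfies $v\Sigma v^T=I$. It is *admissible* if $v_{ii}\neq0$ for all $i$ and $v\Sigma_{VA}$ is invertible.

Every model has a true frame, for which $vX$ is the vector of standardized errors of the intervention nodes.

**Lemma 2.1.** (Frames and models) *Up to the signs of their rows, the admissible frames for $\Sigma$ correspond one-to-one to the parameter values with covariance matrix $\Sigma$. The effects that belong to $v$ are*
$$\Theta^T=(v\Sigma_{VA})^{-1}\,v\Sigma_{VR}. \tag{1}$$
*Two admissible frames give the same $\Theta$ if and only if they have the same row space.*

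**Remark 2.1.** Formula (1) is an instrumental variables formula (cf. [13]). For $k=2$ it gives $(\theta_{1p}-\theta_{12}\theta_{2p})/(1-\theta_{12}\theta_{21})$ as the first entry of $\theta_p$, provided that the single intervention effects $\theta_{ij}$ exist (cf. [14]). In a DAG the denominator is one, and this is the RRC formula of [18]. The difficulty under feedback lies in determining the frame.

## 3. Joint interventions when no intervention node is a parent of another

We start with two ways in which identification can fail.

**Example 2.** Let $\mathbf{PA}_i=\{k+i\}$, and consider candidate residuals $X_i-t_iX_{k+i}$. Requiring two of them to be uncorrelated expresses $t_j$ as a fractional linear function of $t_i$. For $k=2$ this leaves a curve of solutions. For $k=3$, composing the three functions gives a quadratic equation for $t_1$. One root is the true weight, so the other root is real as well. Theorem 3.1 shows that a fourth intervention node generically removes the second solution.

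**Example 3.** Suppose that some intervention nodes have the same parent set $Z\subseteq R$ of size $d$, and that the others, at most $d-1$ in number, have no parents. Generically, there is a vector $w$ supported on $Z$ such that $v_i\Sigma w=0$ for all nodes without parents, while $v\Sigma w\ne0$. The reflection
$$\tilde v=v-\frac{2\,(v\Sigma w)\,w^T}{w^T\Sigma w} \tag{2}$$
is then a frame with a different row space. This can happen for arbitrarily large $k$.

These two obstructions determine the threshold.

**Theorem 3.1.** (Sharp threshold for separated parent sets) *Let $c,d\ge1$.*

*(a) If $k\ge\max(2d+2,\;c+d)$, then $\Theta$ is generically identified for all separated $(c,d)$-sparse parent sets and all $p$.*

*(b) If $k<\max(2d+2,\;c+d)$, then there are $p$ and separated $(c,d)$-sparse parent sets for which $\theta_p$ is generically not identified.*

For instance, six intervention nodes with two parents each suffice, provided that the parents lie outside $A$ and none is shared by more than four of them.

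The proof of (a) shows more: for *every* choice of the edge weights and error variances of the intervention nodes, identification holds for generic $(\Theta,\Phi)$. Moreover, for separated parent sets the row space determines the frame up to signs, so these edge weights are identified too.

## 4. Joint interventions with arbitrary parent sets

We now allow intervention nodes to be parents of each other. Their edge weights may then be unidentified, but by Lemma 2.1 we only need the row space of the frame. There is, however, a new obstruction.

**Example 4.** Let $g=\min(c,d)$ and $k\le cg$. Divide $A$ into at most $c$ groups of size at most $g$. Within a group, let all nodes be parents of each other. Give one leader in each group an additional parent $a\in R$, the same for all groups. These parent sets are $(c,d)$-sparse.

Apply the reflection (2), with $w$ the unit vector of node $a$. Only column $a$ changes, but it may now be nonzero in all rows. Within each group, an orthogonal transformation of the rows moves this column back into the row of the leader. The result is a frame, and generically its row space differs from that of $v$.

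Thus feedback within the groups lets a node with $c$ children act as a common parent of $cg$ nodes. For $c\ge d$, this is nearly the worst that can happen.

**Theorem 4.1.** (Threshold for arbitrary parent sets) *Let $c,d\ge1$ and $h=\min(c,\,2d+2)$.*

*(a) If $k\ge(c+h+1)d+3$, then $\Theta$ is generically identified for all $(c,d)$-sparse parent sets and all $p$.*

*(b) If $k\le c\min(c,d)$, then there are $p$ and $(c,d)$-sparse parent sets for which $\theta_p$ is generically not identified.*

For $c\ge d$, the threshold therefore lies between $cd+1$ and $cd+2d^2+3d+3$.

## 5. The exceptional set

Acyclic models are typically exceptional. Suppose that the true graph is a DAG with uncorrelated errors, and that the first intervention node $i$ in a causal ordering has a parent $a$. Then $X_a$ is uncorrelated with $\epsilon_1,\dots,\epsilon_k$. Replacing $\epsilon_i$ by $\epsilon_i+tX_a$ for small $t$ gives further admissible frames, with different row spaces. An analyst who does not assume acyclicity then cannot identify $\Theta$. Our results thus complement those of [18]: the identifying information comes from the effects of the intervention nodes on each other's parents.

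On the other hand, the true graph need not be dense. Let $Z=(\bigcup_i\mathbf{PA}_i)\setminus A$, and let $\Theta_Z$ consist of the rows of $\Theta$ in $Z$.

**Corollary 5.1.** (Identification on a fixed graph) *Let the parent sets satisfy the conditions of Theorem 3.1(a) or 4.1(a). Let $\mathcal G$ be a directed graph with these parent sets, and let the errors be uncorrelated. Suppose that the Jacobian of $(\Theta_Z,\mathrm{vech}\,\Phi_{ZZ})$ with respect to the edge weights and error variances has full row rank at one point. Then, for almost all edge weights and error variances on $\mathcal G$, the matrix $\Theta$ is identified under the OPIN assumption, without knowledge of $\mathcal G$.*

**Example 5.** Using new nodes, attach a binary tree directed away from each $i\in A$, and a binary tree directed towards each $a\in Z$. For each pair $(i,a)$, add an edge from a leaf of the first tree to a leaf of the second. For each pair of distinct $a,a'\in Z$, add a source node with an edge into a leaf of each of their trees. Use every leaf once.

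Each entry of $\Theta_Z$ now contains an edge weight that occurs in no other entry. The source variances and the error variances of $Z$ control the entries of $\Phi_{ZZ}$ without affecting $\Theta_Z$. Hence the rank condition holds, although the degrees are bounded in terms of $c$ and $d$. It still holds after adding any edges into $R$.

## 6. Estimation from observational data

Suppose that we have $n$ i.i.d. observations of $X$, with sample second moment matrix $\hat\Sigma$.

**Algorithm 6.1.** (Uncorrelated residuals estimator)

*Input:* $\hat\Sigma$ and the parent sets of the intervention nodes.

1. Find a minimizer $\hat v$ of $Q_n(v)=\sum_{i<j}(v_i\hat\Sigma v_j^T)^2$, over rows $v_i$ supported on $F_i$ with $v_i\hat\Sigma v_i^T=1$.
2. Return $\hat\theta_p=(\hat v\hat\Sigma_{VA})^{-1}\hat v\hat\Sigma_{Vp}$.

Like RRC and MCD, this uses only the intervention nodes, their parents and the response.

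Let $\eta$ be the vector of standardized errors of the intervention nodes, and let $\Gamma=\mathrm{Cov}(\eta,X_A)$. For row vectors $m=(m_1,\dots,m_k)$ with $m_i$ supported on $\mathbf{PA}_i$, define the linear maps
$$Jm=\big(\mathrm{Cov}(m_iX,\eta_j)+\mathrm{Cov}(m_jX,\eta_i)\big)_{i<j},\qquad Wm=\big(\mathrm{Cov}(m_iX,e_p)\big)_{i\le k}.$$

**Theorem 6.1.** (Consistency and asymptotic distribution) *Let the parameter value be generic and fixed as $n\to\infty$.*

*(a) Under the conditions of Theorem 3.1(a) or 4.1(a), $\hat\theta_p\to\theta_p$ almost surely.*

*(b) Assume the conditions of Theorem 3.1(a), and that $\epsilon_1,\dots,\epsilon_k$ and the vector $\epsilon_R$ are jointly independent. Then $J$ is injective and*
$$\sqrt n(\hat\theta_p-\theta_p)\xrightarrow{d}\mathcal N\Big(0,\;\Gamma^{-1}\big\{\Phi_{pp}I+W(J^TJ)^{-1}W^T\big\}\Gamma^{-T}\Big).$$
*Moreover, $nQ_n(\hat v)$ is asymptotically $\chi^2$ with $\binom k2-\sum_i|\mathbf{PA}_i|$ degrees of freedom.*

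Given identification, this is a standard method of moments argument [11]. The last statement provides a test of the assumed parent sets.

## 7. Discussion

We asked whether knowing the parents of the intervention nodes remains sufficient in linear models with feedback. For generic parameters and sparse parent sets it does, provided that there are enough intervention nodes. The number required does not depend on the size of the rest of the graph.

For separated parent sets our threshold is exact. For arbitrary parent sets it is not: there is an additive gap of order $d^2$ when $c\ge d$, and the bounds can differ in order when $c$ is much smaller than $d$. Additional assumptions, such as stability of the equilibrium or known signs of edge weights, may exclude some of the competing solutions in our lower bounds.

The criterion in Algorithm 6.1 is not convex, and we give no guarantee on the cost of minimizing it. Moreover, Theorem 6.1 is pointwise. When the feedback is weak, $J$ can be nearly singular, and inference that remains valid close to acyclic models is a natural next problem.

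## Supplement: Proofs

We use the following standard facts about semialgebraic sets and maps [5]. Images do not increase dimension, and injective maps preserve it. If the image has dimension $a$ and all nonempty fibers have dimension at most (at least) $b$, then the domain has dimension at most (at least) $a+b$. For a smooth map, the image of the set where the derivative has rank less than $a$ has dimension less than $a$.

We write $H(v)$ for the row space of $v$, and $v_A$ for its first $k$ columns.

### S1. Frames

*Proof of Lemma 2.1.* Let $v$ be the true frame of a model. Since $vX$ is uncorrelated with $e$, we have $v\Sigma_{VR}=v\Sigma_{VA}\Theta^T$. As $v\Sigma$ has rank $k$, the matrix $v\Sigma_{VA}$ is invertible and (1) holds.

Conversely, let $v$ be admissible. Define $\Theta$ by (1), and put $\epsilon_i=v_iX/v_{ii}$ for $i\in A$ and $e=X_R-\Theta X_A$. Then $e$ has a positive definite covariance matrix and is uncorrelated with $vX$. Hence $(\epsilon_A,e)$ is an invertible linear image of $X$, and we obtain a model with $B_{RR}=0$. The two constructions are inverse to each other, up to row signs.

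Formula (1) depends on $v$ only through $H(v)$. Conversely, $H(v)$ is the $\Sigma$-orthogonal complement of the row space of $(-\Theta,I)$. ∎

Let $\mathcal I$ be the set of pairs $(v,\Sigma)$ with $\Sigma$ positive definite and $v$ a frame for $\Sigma$. This is a smooth semialgebraic manifold of dimension
$$N=\binom{p+1}2+\sum_i|F_i|-\binom{k+1}2. \tag{3}$$
On the dense open subset where $v_A$ is invertible, $v$, $\mathrm{Cov}(X_R,vX)$ and $\mathrm{Cov}(X_R)$ are coordinates that range over an open set, and $\Sigma$ is rational in them. The function $\det(v\Sigma_{VA})$ is nonzero when $\mathrm{Cov}(X_R,vX)=0$. So the non-admissible pairs form a set $\mathcal B$ of dimension less than $N$. By Lemma 2.1, genericity in $\mathcal I$ is the same as genericity of the parameters.

Let $\pi(v,\Sigma)=\Sigma$, and let $n_0$ be the maximal rank of the derivative of $\pi$. By rationality, this rank is attained generically.

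**Lemma S1.** *For generic $(v,\Sigma)\in\mathcal I$, the following hold.*

*(a) The derivative of $\pi$ has rank $n_0$ at every frame for $\Sigma$. These frames form a manifold of dimension $N-n_0$, in which the admissible frames are dense.*

*(b) If $p$ lies in no family and some frame $v'$ for $\Sigma$ has $H(v')\ne H(v)$, then $\theta_p$ is not identified.*

*Proof.* The image of the set where the rank is less than $n_0$ has dimension less than $n_0$. So does the set of $\Sigma$ with $\dim(\pi^{-1}(\Sigma)\cap\mathcal B)\ge N-n_0$, since $\dim\mathcal B<N$. Where the rank equals $n_0$, the fibers have local dimension $N-n_0$. Hence the preimages of these two sets have dimension less than $N$. Outside these preimages, (a) follows from the constant rank theorem.

In (b), we may take $v'$ admissible by (a). The frames and their admissibility do not depend on the last row and column of $\Sigma$. By (1), the values of $\theta_p$ under $v$ and $v'$ are linear functions of $(\Sigma_{ap})_{a<p}$, and these functions have different kernels. They therefore agree only on a proper subspace, while the last column of $\Sigma$ ranges over an open set. ∎

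Fix the edge weights and error variances of the intervention nodes, and thus $v$. Let $\mathcal F_v$ be the set of positive definite $\Sigma$ with $v\Sigma v^T=I$. For $1\le s\le k$, let $\mathcal E_s$ be the set of matrices
$$E=v^Tv-v'^Tv',$$
where $v'$ is an admissible frame for some $\Sigma\in\mathcal F_v$ and $\dim(H(v)\cap H(v'))=k-s$.

**Lemma S2.** *Suppose that*
$$\dim\mathcal E_s<\rho_s:=sk-\binom s2\qquad\text{for }s=1,\dots,k. \tag{4}$$
*Then, for generic $\Sigma\in\mathcal F_v$, all admissible frames have row space $H(v)$.*

*Proof.* Fix $E\in\mathcal E_s$ and put $S'=v^Tv-E=v'^Tv'$. The condition $v'\Sigma v'^T=I$ is equivalent to $S'\Sigma S'=S'$, so it depends only on $E$. It prescribes the bilinear form $\Sigma$ on $H(v')$.

Extend a basis of $H(v)\cap H(v')$ to bases of $H(v)$ and of $H(v')$, and extend their union to a basis of $\mathbb R^p$. In this basis the condition prescribes
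$$\binom{k+1}2-\binom{k-s+1}2=\rho_s$$
entries of $\Sigma$ that are free in $\mathcal F_v$. The compatible pairs $(E,\Sigma)$ thus form a set of dimension at most $\dim\mathcal E_s+\dim\mathcal F_v-\rho_s<\dim\mathcal F_v$. Now project to $\Sigma$. ∎

By Lemma 2.1, it suffices to verify (4) in order to prove Theorems 3.1(a) and 4.1(a).

### S2. Low-rank matrices with prescribed zeros

In this section, $M$ is a $k\times p$ matrix of rank $s\ge1$ whose $i$th row is supported on $\mathbf{PA}_i$, where $|\mathbf{PA}_i|\le d$. A *basis* is a set of $s$ indices of linearly independent rows.

Let $\alpha=\alpha(M)\in[0,1]^k$ be the point of smallest Euclidean norm in the convex hull of the indicator vectors of the bases. This is Fujishige's lexicographically optimal base [9]. Note that $\sum_i\alpha_i=s$.

**Lemma S3.** *Suppose that every node lies in at most $c'$ parent sets. Then the matrices $M$ of rank $s$ can be partitioned into finitely many semialgebraic classes such that $\alpha$ is constant on each class, and the class has dimension at most*
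$$s(c'+d)-c'\|\alpha\|^2 .$$

*Proof.* For $t\in[0,1]$, let $I_t=\{i:\alpha_i\le t\}$, and let $L_t$ be the span of the rows in $I_t$. Write $\alpha$ as the mean indicator vector of a random basis $\mathcal S$.

Since $\alpha$ has minimal norm, it minimizes $\langle\alpha,\cdot\rangle$ over the convex hull. So every realization of $\mathcal S$ is a basis of minimal weight for the weights $\alpha_i$. Consequently the rows in $\mathcal S\cap I_t$ span $L_t$, since otherwise a row in $I_t$ could be exchanged for a heavier basis row. Taking expectations gives
$$\dim L_t=\sum_{i\in I_t}\alpha_i. \tag{5}$$

Let $w_i$ be the dimension of the space of vectors in $L_{\alpha_i}$ that are supported on $\mathbf{PA}_i$. Classify the matrices by their set of bases and by $(w_1,\dots,w_k)$.

Within a class, fix a realization of $\mathcal S$. The rows in $\mathcal S$ have at most $sd$ free entries, and they determine all spaces $L_t$. Given these rows, each row $i\notin\mathcal S$ lies in a fixed space of dimension $w_i$. The class therefore has dimension at most $sd+\sum_{i\notin\mathcal S}w_i$. Averaging over $\mathcal S$, its dimension is at most
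$$sd+\sum_i(1-\alpha_i)w_i. \tag{6}$$

For each $t$, choose a set $C_t$ of $\dim L_t$ coordinates onto which $L_t$ projects injectively. Then $w_i\le|C_t\cap\mathbf{PA}_i|$ for $i\in I_t$, and hence $\sum_{i\in I_t}w_i\le c'\dim L_t$. By (5),
$$\sum_i(1-\alpha_i)w_i=\int_0^1\sum_{i\in I_t}w_i\,dt\le c'\int_0^1\sum_{i\in I_t}\alpha_i\,dt=c'\big(s-\|\alpha\|^2\big).$$
Inserting this in (6) completes the proof. ∎

Let $K=\{x\in\mathbb R^k:x^TM=0\}$. Let $\mathcal D(M)$ be the space of diagonal matrices $D$ with $x^TDx=0$ for all $x\in K$, and let $\gamma=\dim\mathcal D(M)$.

**Lemma S4.** *We have $\gamma\le s$ and $\|\alpha\|^2\ge\gamma/2$. The matrices $M$ with $\gamma=s$ form a set of dimension at most $s(d+1)$.*

*Proof.* For every basis $\mathcal S$, the coordinates $x_j$ with $j\notin\mathcal S$ form a coordinate system on $K$. More precisely, if row $j\notin\mathcal S$ has coefficient $\lambda_{ji}$ on row $i\in\mathcal S$, then $K$ is given by
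$$x_i=-\sum_{j\notin\mathcal S}\lambda_{ji}x_j,\qquad i\in\mathcal S. \tag{7}$$

For the first two claims, assume $\gamma\ge1$. Let $G$ be the union of the supports of the matrices in $\mathcal D(M)$, and let $q$ be the dimension of the projection of $K$ onto the coordinates in $G$. We make three observations.

- Some $D\in\mathcal D(M)$ has support $G$. Its quadratic form is nondegenerate on $\mathbb R^G$ and vanishes on a subspace of dimension $q$. Hence $q\le|G|/2$.
- Among the functions $x_i^2$, $i\in G$, at least $q$ are linearly independent on $K$. Hence $\gamma\le|G|-q$.
- Every basis satisfies $|G\setminus\mathcal S|\le q$. Hence $\alpha(G):=\sum_{i\in G}\alpha_i\ge|G|-q$.

It follows that $s\ge\alpha(G)\ge\max(\gamma,|G|/2)$. By the Cauchy–Schwarz inequality, $\|\alpha\|^2\ge\alpha(G)^2/|G|\ge\gamma/2$.

For the last claim, fix a basis $\mathcal S$. A matrix in $\mathcal D(M)$ is determined by its entries in $\mathcal S$, so these entries are arbitrary if $\gamma=s$. Then the square of each right-hand side in (7) has no mixed terms. Thus, for each $i\in\mathcal S$, at most one $\lambda_{ji}$ is nonzero. Up to finitely many choices of positions, $M$ is determined by its basis rows and at most $s$ coefficients. ∎

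### S3. Proof of Theorem 3.1

*Part (a).* We verify (4). Since the parent sets are separated, $v_A$ is diagonal and invertible. Every admissible frame can therefore be written as
$$v'=\Lambda(v+M),$$
with $\Lambda$ diagonal and invertible, and with the $i$th row of $M$ supported on $\mathbf{PA}_i$. No nonzero vector in $H(v)$ vanishes on $A$. So $x^T(v+M)\in H(v)$ if and only if $x^TM=0$, and the frames that contribute to $\mathcal E_s$ have $\operatorname{rank}M=s$.

If $v$ and $v'$ are frames for the same $\Sigma$, then for $x\in K$,
$$x^T\Lambda^{-2}x=x^T(v+M)\Sigma(v+M)^Tx=x^Tx .$$
Thus $\Lambda^{-2}-I\in\mathcal D(M)$. Given $M$, the matrix $\Lambda$ ranges over a set of dimension at most $\gamma$. We split the matrices $M$ according to the value of $\gamma$, and bound the dimension of the set of pairs $(M,\Lambda)$.

Suppose first that $\gamma<s$. Apply Lemma S3 with $c'=k-d$. This is allowed because $k\ge c+d$. Moreover, $c'\ge k/2+1$ because $k\ge2d+2$. Using $\|\alpha\|^2\ge s^2/k$ and Lemma S4, we get
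$$c'\|\alpha\|^2\ge\frac k2\|\alpha\|^2+\|\alpha\|^2\ge\frac{s^2}2+\frac\gamma2 .$$
The set of pairs therefore has dimension at most
$$sk-\frac{s^2}2-\frac\gamma2+\gamma=\rho_s-\frac{s-\gamma}2<\rho_s .$$

Suppose next that $\gamma=s$. If $s\le k-2$, Lemma S4 bounds the dimension by
$$s(d+2)\le s\Big(\frac k2+1\Big)<s\Big(k-\frac{s-1}2\Big)=\rho_s .$$
If $s\in\{k-1,k\}$, the dimension is at most $kd+s<\binom k2+s=\rho_s$. This proves (4).

*Part (b).* We let $p$ lie in no family. By Lemma S1(b), it suffices to find, generically, a frame with a different row space.

If $k<c+d$, use Example 3 with $\min(c,k)$ nodes that share their parents. The vector $w$ exists generically, because $\mathrm{Cov}(X_Z,vX)$ consists of free coordinates on $\mathcal I$. The row space changes because $w^T\notin H(v)$ and $v\Sigma w\ne0$.

If $k\le2d+1$, take pairwise disjoint parent sets of size $d$ in $R$. A frame with row space $H(v)$ equals $v$ up to row signs. So we are done if $N>n_0$, since there are then infinitely many frames. By (3), this covers $k\le2d$.

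It remains to consider $k=2d+1$ and $N=n_0$. Frames up to row signs are the real zeros of the $\binom k2$ bilinear equations $v_i\Sigma v_j^T=0$, $i<j$, on $(\mathbb{RP}^d)^k$. This manifold has dimension $kd=\binom k2$, and all zeros are nondegenerate by Lemma S1(a).

The number of zeros of a transverse section of a vector bundle, with rank equal to the dimension of the compact base, is congruent modulo 2 to the top Stiefel–Whitney number [17]. Here that number is the coefficient of $\prod_ix_i^d$ in $\prod_{i<j}(x_i+x_j)$. Modulo 2 this product is the Vandermonde determinant, which contains no monomial with two equal exponents. The number of zeros is therefore even, and the true frame is not the only one. ∎

### S4. Proof of Theorem 4.1

*Part (a).* The matrices in $\mathcal E_s$ are both sparse and of low rank, as in the decomposition problem of [6]. Indeed, $\Sigma^{1/2}v^Tv\Sigma^{1/2}$ and $\Sigma^{1/2}v'^Tv'\Sigma^{1/2}$ are orthogonal projections onto $k$-dimensional spaces that meet in dimension $k-s$. Hence $\operatorname{rank}E\le2s$. Moreover, $E_{aa'}=0$ unless $a$ and $a'$ lie in a common family.

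First let $s\ge2d+2$. The frame $v'$ has at most $k(d+1)$ free entries, and $\rho_s$ is increasing in $s$ for $s\le k$. Thus
$$\dim\mathcal E_s\le k(d+1)<(d+1)(2k-2d-1)=\rho_{2d+2}\le\rho_s .$$

Now let $s\le2d+1$, so that $\rho_s\ge s(k-d)$. Call a node *heavy* if it lies in more than $h$ families, and *light* otherwise. Every row of $E$ has at most $cd+1$ free entries, and every light row has at most $hd+1$.

The number $n_h$ of heavy nodes satisfies
$$2n_h<k-d. \tag{8}$$
This is clear if $h=c$, since then $n_h=0$. Otherwise $h=2d+2$, so that $n_h\le k(d+1)/(2d+3)$, and (8) follows from $k>d(2d+3)$.

Choose a basis of the rows of $E$ in three steps.

1. Let $\mathcal S_1$ be a basis of the light rows.
2. Let $\mathcal S_2$ be a minimal set of heavy rows such that, after restriction to the light columns, the rows in $\mathcal S_1\cup\mathcal S_2$ span all rows. By symmetry the restricted matrix has rank $|\mathcal S_1|$, so $|\mathcal S_2|\le|\mathcal S_1|$. By minimality, the rows in $\mathcal S_1\cup\mathcal S_2$ are independent.
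3. Complete this set to a basis $\mathcal S$ by a set $\mathcal S_3$ of heavy rows.

We claim that $E$ is determined by the rows in $\mathcal S_1\cup\mathcal S_2$, together with the entries of the rows in $\mathcal S_3$ that lie in heavy columns. By symmetry, the columns in $\mathcal S_1$ are known, and they form a basis of the light columns. By step 2, the linear relations among the light columns can be read off from the rows in $\mathcal S_1\cup\mathcal S_2$. So all light columns are known, and hence all rows in $\mathcal S$. Finally, a symmetric matrix with row basis $\mathcal S$ satisfies $E=E_{V\mathcal S}E_{\mathcal S\mathcal S}^{-1}E_{\mathcal SV}$. This proves the claim.

There are finitely many choices of $(\mathcal S_1,\mathcal S_2,\mathcal S_3)$. Since $|\mathcal S_2|\le|\mathcal S_1|$, $h\le c$ and $|\mathcal S|\le2s$, each choice contributes a set of dimension at most
$$|\mathcal S_1|(hd+1)+|\mathcal S_2|(cd+1)+|\mathcal S_3|\,n_h\le s\max\{(c+h)d+2,\;2n_h\}.$$
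By (8) and the assumption on $k$, this is less than $s(k-d)\le\rho_s$. This proves (4).

*Part (b).* Use Example 4, with $p$ in no family. The reflection and the orthogonal row transformations both preserve $v\Sigma v^T=I$, and the latter preserve the row space. Generically, $v\Sigma w\ne0$ and $v_A$ is invertible, so that $w^T\notin H(v)$. The new frame thus has a different row space, and Lemma S1(b) applies. ∎

### S5. Proofs for Sections 5 and 6

*Proof of Corollary 5.1.* If $Z=\emptyset$, all frames have row space $\mathbb R^A$ and there is nothing to prove. Otherwise, $X_{A\cup Z}$ follows a linear SEM with feedback. Its parameters are those of the intervention nodes together with $(\Theta_Z,\Phi_{ZZ})$, and it has the same admissible frames as $X$.

By the relevant theorem and Lemma 2.1, these frames have a common row space outside a null set of parameters. The map from the edge weights and error variances on $\mathcal G$ to these parameters is rational. It is a submersion at one point, because $(\Theta_Z,\Phi_{ZZ})$ does not involve the equations of the intervention nodes. Hence it is a submersion almost everywhere, and preimages of null sets are null. ∎

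*Proof of Theorem 6.1.* (a) By identification and Lemma S1(a), all frames for $\Sigma$, admissible or not, have row space $H(v)$. Almost surely $\hat\Sigma\to\Sigma$, so the minimizers $\hat v$ are eventually bounded. Evaluating $Q_n$ at the rescaled true frame shows that $Q_n(\hat v)\to0$. Every limit point of $\hat v$ is therefore a frame, and has row space $H(v)$. The claim follows from (1).

(b) The frame is now unique up to row signs. Hence $N=n_0$, and the derivative of $v\mapsto v\Sigma v^T$ is injective by Lemma S1(a). A nonzero element of the kernel of $J$, combined with an infinitesimal rescaling of the rows, would contradict this. So $J$ is injective.

Up to scale, the estimated residuals are $\eta_i+\hat m_iX$, with $\hat m\to0$. Let $\mathbb P_n$ denote the sample mean, and put $\xi=(\eta_i\eta_j)_{i<j}$. The vector of sample correlations of the estimated residuals equals
$$\mathbb P_n\xi+(J+o_P(1))\hat m+o_P(n^{-1/2}).$$
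The first-order condition for minimizing its squared norm gives
$$\hat m=-(J^TJ)^{-1}J^T\mathbb P_n\xi+o_P(n^{-1/2}).$$
Since $X_p=\theta_p^TX_A+e_p$, we also have
$$\hat\theta_p-\theta_p=\Gamma^{-1}\{\mathbb P_n(\eta e_p)+W\hat m\}+o_P(n^{-1/2}).$$

By independence, $\mathrm{Cov}(\xi)=I$, $\mathrm{Cov}(\eta e_p)=\Phi_{pp}I$, and $\xi$ is uncorrelated with $\eta e_p$. The central limit theorem yields the stated normal limit. Finally, $nQ_n(\hat v)$ is, up to $o_P(1)$, the squared norm of the projection of $\sqrt n\,\mathbb P_n\xi$ onto the orthogonal complement of the range of $J$. This gives the $\chi^2$ limit. ∎
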